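# Pre-determined convergence times of the Gibbs sampler for nearly quadratic log-densities in high dimensions

Claude

*Autonomous unpublished manuscript*

Roberts and Sahu (2001) proposed forecasting the convergence of a Gibbs sampler from a normal approximation of its target. Their justification is a limit theorem in fixed dimension, with no error bound. This article bounds, non-asymptotically and in every dimension, the difference between the total variation convergence curves of the single-site deterministic scan and of its Gaussian counterpart. The main assumption is that the non-quadratic part of the log-density has a gradient with small Lipschitz constant along sweeps, on a ball outside which there is little mass. The target need not be close to normal in total variation. For log-concave targets of this kind, well conditioned approximations, and distant starting points satisfying a checkable condition on the Gaussian iteration matrix, the forecast burn-in is correct to within one sweep. For logistic regression with $k$ sub-Gaussian covariates these conditions allow a sample size of $k$ times a power of a logarithm, although the normal approximation itself generally requires a sample much larger than $k^2$.

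KEY WORDS: Burn-in; Gaussian distribution; Laplace approximation; Logistic regression; Markov chain Monte Carlo; Mixing time.

## 1 Introduction

For a Gaussian target the Gibbs sampler is a linear autoregression, and its convergence can be computed before any simulation is done (Roberts and Sahu, 1997). Roberts and Sahu (2001) suggested making this computation for a normal approximation of the posterior. They proved that if a sequence of densities on a fixed space $\mathbb{R}^k$ converges together with its full conditionals, then from almost every fixed start the convergence times are eventually within one sweep of the limiting time. They left two questions open:

- how large a sample is needed for the forecast to be reliable;
- whether the forecast survives in high dimensions.

The closest later result is that of Ascolani and Zanella (2024), which requires only total variation convergence of the targets. From an initial law with density at most $M$ relative to either target, one sweep of each sampler gives laws within $2Mk$ times the distance between the targets. Both arguments thus need the posterior itself to be nearly normal. With $n$ observations this generally requires $n\gg k^2$ (Katsevich, 2023).

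Other work answers related questions. Amit (1996) bounds eigenvalues for bounded perturbations of Gaussians, and Lin, Smith and Zhao (2026) bound the effect of perturbed updates on the stationary law. Upper bounds on convergence times are known under Dobrushin conditions (Wang and Wu, 2014), log-concavity (Ascolani, Lavenant and Zanella, 2024) and isoperimetry (Goyal, Deligiannidis and Kantas, 2025), and for generalized linear models (Chak and Zanella, 2025). Sharp times are known for particular models, such as the mean-field Potts model (Blanca and Rafid, 2026), and, by linearization, for small-noise diffusions in fixed dimension (Barrera and Jara, 2020). We know of no earlier general result giving the Gaussian forecast to within one sweep when the normal approximation fails in total variation.

Our main result is the following. Let $d(t,x)$ be the distance from equilibrium after $t$ sweeps from $x$, and let $d_0(t,x)$ be its Gaussian forecast. Suppose that the powers of the Gaussian iteration matrix decay at rate $r$, and that the Lipschitz constant $\delta$ of Section 2.2 is small on a ball. Then for $x$ well inside the ball,
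$$
|d(t,x)-d_0(t,x)|\le K\delta\,t\,(r+K\delta)^{t-1}\bigl(|x|+\sqrt k\bigr)+\text{tail terms},
$$
where $K$ is polynomial in bounds on the Gaussian matrices and has no other dependence on $k$.

The gain lies in the geometric factor. Closeness of the targets generally needs $\delta\sqrt k$ to be small. But when $|x|$ is of order $\sqrt k$ and convergence occurs at $r^t\sqrt k\approx1$, the leading term is of order $\delta\log k$. For log-concave targets, Corollary 1 turns this into agreement of the two convergence times to within one sweep.

Section 2 sets out the method. Section 3 gives two examples in which it is justified and one in which the forecast fails. The theorem is stated and proved in Section 4, and Section 5 discusses its limits.

## 2 Proposed Methodology

### 2.1 Gaussian Forecast

Let $\pi\propto e^{-U}$ be the target on $\mathbb{R}^k$, and let $P$ be the Gibbs kernel which updates coordinates $1,\ldots,k$ in order. Shift and rescale the coordinates so that the normal approximation is $\gamma=N(0,\Sigma)$, where $Q=\Sigma^{-1}$ has unit diagonal. Usually the origin is the mode and $Q=\nabla^2U(0)$, but this is not required. Let $P_0$ be the Gibbs kernel for $\gamma$, and put
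$$
d(t,x)=\|P^t(x,\cdot)-\pi\|,\qquad d_0(t,x)=\|P_0^t(x,\cdot)-\gamma\|.
$$
For measures, $\|\cdot\|$ is total variation, normalized so that these distances lie in $[0,2]$. For matrices it is the operator norm. We write $|x|$ for the Euclidean norm and $|x|_Q^2=x^\top Qx$.

Write $Q=Q_L-Q_U$, where $Q_L$ is the lower triangle of $Q$ including the diagonal, and let $A=Q_L^{-1}$ and $B=AQ_U$. A sweep from $x$ to $y$ is described by its *innovation* $\eta=Q_Ly-Q_Ux$, so that
$$
y=Bx+A\eta. \tag{1}
$$
Under $P_0$ the innovation is standard normal. Hence $P_0^t(x,\cdot)=N(B^tx,\Sigma_t)$, where $\Sigma_t=\Sigma-B^t\Sigma (B^t)^\top$ and $\Sigma_1=AA^\top$.

Let $\kappa\ge1$ satisfy
$$
\|\Sigma\|\le\kappa,\qquad\|Q_L\|\le\kappa. \tag{2}
$$
Throughout, $K$ denotes a number of the form $(2\kappa)^C$, where $C$ is an absolute constant which may change from line to line. We have $\|Q\|\le3\kappa$ and $\kappa^{-3}\Sigma\preceq\kappa^{-2}I\preceq AA^\top\preceq\Sigma_t\preceq\Sigma$ for $t\ge1$. Consequently
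$$
|Bx|_Q^2\le(1-\kappa^{-3})|x|_Q^2,\qquad \|A\|+\sum_{s\ge0}\|B^s\|\le K. \tag{3}
$$

Let $\psi(h)=\|N(h,1)-N(0,1)\|=4\Phi(h/2)-2$ for $h\ge0$. The eigenvalues $\lambda$ of $I-Q^{1/2}\Sigma_tQ^{1/2}$ lie in $[0,1-\kappa^{-3}]$ and are at most $K\|B^t\|^2$. The relative entropy of $N(0,\Sigma_t)$ from $\gamma$ is therefore $\frac12\sum\{-\lambda-\log(1-\lambda)\}\le Kk\|B^t\|^4$. Pinsker's inequality gives
$$
\bigl|d_0(t,x)-\psi(|B^tx|_Q)\bigr|\le K\sqrt k\,\|B^t\|^2. \tag{4}
$$

### 2.2 Departure from Normality

Put $V(x)=U(x)-\frac12x^\top Qx$. A sweep from $x$ to $y$ uses $\partial_iV$ only at points $(y_{<i},v_i,x_{>i})$. We therefore define the *sweep gradient* $G$ by
$$
G_i(x,v,y)=\partial_iV(y_{<i},v_i,x_{>i}),\qquad i=1,\ldots,k.
$$
The departure from normality on radius $R\le\infty$ is measured by a number $\delta$ such that
$$
\begin{aligned}
|G(0,0,0)|&\le\delta\sqrt k,\\
|G(x,v,y)-G(x',v',y')|&\le\delta\bigl(|x-x'|+|v-v'|+|y-y'|\bigr)
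\end{aligned}\tag{5}
$$
whenever all six vectors have norm at most $R$.

The next lemma bounds $\delta$. It applies in particular when the Hessian is $\beta$-Lipschitz. Its dyadic argument is the classical one for triangular truncation (Kwapień and Pełczyński, 1970), used for Gauss–Seidel iteration by Oswald (1994).

**Lemma 1** *Let $U$ be twice continuously differentiable, with $\nabla U(0)=0$ and $Q=\nabla^2U(0)$. Suppose that for every interval $J$ of indices, and all $z,z'$ of norm at most $2R$ which agree outside $J$, the rows $J$ of $\nabla^2U(z)-\nabla^2U(z')$ form a matrix of norm at most $\beta(|z-z'|+|J|^{1/2})$. Then (5) holds with $\delta=C\beta(R+\sqrt k)\log^2(2k)$.*

**Proof:** Bisect $\{1,\ldots,k\}$ repeatedly, obtaining a tree of intervals of depth at most $\log_2(2k)$. The strict lower triangle of any matrix $H$ is a sum over the levels of this tree. Each term consists of submatrices of $H$ with disjoint rows and disjoint columns. The triangle thus has norm at most $\|H\|\log_2(2k)$, and so does the upper one.

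Now let $H$ have as its $i$th row the $i$th row of $\nabla^2V(y_{<i},v_i,x_{>i})$. The derivatives of $G$ in $y$, $v$ and $x$ are the lower, diagonal and upper parts of $H$. It suffices to show that $\|H\|\le C\beta(R+\sqrt k)\log(2k)$.

For a node $J$, let $z^J$ equal $y$ to the left of $J$, zero on $J$, and $x$ to the right. At the root $z^J=0$, where $\nabla^2V$ vanishes. Telescope row $i$ along the path from the root to $\{i\}$, and finally insert $v_i$.

The step from $J$ to a child changes only coordinates in $J$. It contributes a block of rows of norm at most $\beta(|x_J|+|y_J|+|J|^{1/2})$. The squared norm of stacked blocks is at most the sum of their squared norms, so each level contributes at most $C\beta(|x|+|y|+\sqrt k)$. Inserting the $v_i$ similarly contributes at most $C\beta(|v|+\sqrt k)$. Summing over levels completes the proof. □

### 2.3 Implementation

Fix an accuracy $\epsilon\in(0,2)$ and a set $\mathcal S$ of starting points, possibly a single point. Let $\mathcal S$ lie in the ball $|x|\le a$, where $a\ge\sqrt k$. Define
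$$
T=\min\{t:\sup_{x\in\mathcal S}d(t,x)\le\epsilon\},\qquad T_0=\min\{t:\sup_{x\in\mathcal S}d_0(t,x)\le\epsilon\},
$$
$$
h(t)=\sup_{x\in\mathcal S}|B^tx|_Q,\qquad t_*=\min\{t:\psi(h(t))\le\epsilon\}.
$$
We shall need a rate $r$ for which
$$
\kappa^{-1}\le r\le1,\qquad ar^{t_*}\le\kappa,\qquad \|B^s\|\le\kappa r^s\quad(0\le s\le t_*). \tag{6}
$$
This says that the powers of $B$ have no large transient and that the start excites the slow directions. For example, suppose that $\mathcal S$ is the whole ball and $\|B^s\|\le C\rho^s$, where the spectral radius $\rho$ of $B$ is bounded away from zero. Since $h(t)\ge\kappa^{-1/2}a\rho^t$, (6) holds with $r=\rho$ after enlarging $\kappa$ by a constant factor.

```
STEP I:    Locate the mode, standardize the coordinates, and form Q and B.
STEP II:   Compute h(t) and t* for the intended starting points.
STEP III:  Find r and κ satisfying (2) and (6), and bound δ.
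STEP IV:   If the conditions of Corollary 1 hold, discard t* + 1 sweeps.
```

## 3 Examples

Constants in this section may depend on $\epsilon$.

### 3.1 Markov Field Example

This example shows that the forecast can be accurate when $\pi$ and $\gamma$ are almost mutually singular. Let $S$ be the shift matrix, $(Sx)_i=x_{i-1}$ with $x_0=0$, and take
$$
Q=I-\tfrac14(S+S^\top),\qquad V(x)=\delta\sum_i(\sin x_i-x_i),\qquad 0<\delta\le\tfrac14.
$$
The target is strongly log-concave, with mode $0$ and Hessian $Q$ there. Since $G_i=\delta(\cos v_i-1)$, (5) holds with $R=\infty$.

Here $B=\sum_{j\ge0}4^{-j-1}S^jS^\top$, so $\|B\|\le1/3$. The matrix $3B$ is the transition matrix of a random walk with step $1-j$ of probability $3\cdot4^{-j-1}$, killed on leaving $\{2,\ldots,k\}$. From all but $o(k)$ sites this walk survives $\sqrt k$ steps with probability tending to one. Thus for large $k$ the vector $\mathbf 1$ of ones satisfies $|B^s\mathbf 1|\ge\frac12 3^{-s}\sqrt k$ for $s\le\sqrt k$.

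Hence (6) holds for $\mathcal S=\{\mathbf 1\}$, with $a=\sqrt k$, $r=1/3$ and $\kappa$ bounded. If $k\to\infty$ and $\delta\log k\to0$, Corollary 1 shows that eventually
$$
|T-T_0|\le1,\qquad T=\frac{\log k}{2\log3}+O(1). \tag{7}
$$

On the other hand, $\mathbb{E}_\pi\nabla U=0$ gives $\mathbb{E}_\pi[\mathbf 1^\top QX]=\delta\sum_i\mathbb{E}_\pi(1-\cos X_i)\ge c\delta k$, because the conditional densities are uniformly bounded. This statistic has mean zero under $\gamma$. By the Poincaré inequality it has variance $O(k)$ under both laws. So $\|\pi-\gamma\|\to2$ when $\delta\sqrt k\to\infty$.

The spectral radius of $B$ is the square of that of $I-Q$ (Young, 1971), and so is below $1/4$. Using it in place of $r$ would understate (7) by a constant factor. Such behavior of non-normal iterations is well known (Trefethen and Embree, 2005), and it is why Step II uses the powers of $B$.

### 3.2 Logistic Regression Example

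This example addresses the sample size. Let the covariates $w_1,\ldots,w_n\in\mathbb{R}^k$, $2\le k\le n$, be independent, with $\mathbb{E}\exp\{(u^\top w_j)^2/\sigma^2\}\le2$ for all unit vectors $u$. The $j$th binary response is modeled with log odds $w_j^\top\theta$. The prior is flat or Gaussian, so the posterior is log-concave.

**Proposition 1** *With probability at least $1-1/n$ over the covariates, the following holds for all responses. Suppose that the posterior has a mode $\hat\theta$ at which the Hessian $H$ of the negative log-density has eigenvalues in $[n/\Lambda,\Lambda n]$. Then, in the coordinates $x_i=H_{ii}^{1/2}(\theta_i-\hat\theta_i)$ and with $Q=\nabla^2U(0)$, (2) holds with $\kappa=C\log n$, and (5) holds for every finite $R$ with*
$$
\delta=C(R+\sqrt k)\,n^{-1/2}(\log n)^{5/2}.
$$
*Here $C$ depends only on $\sigma$ and $\Lambda$.*

**Proof:** For a unit vector $u$ and a nonempty set $E$ of observations, Markov's inequality gives
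$$
\mathbb{P}\Bigl\{\sum_{j\in E}(u^\top w_j)^2>\sigma^2s\Bigr\}\le2^{|E|}e^{-s}.
$$
There are at most $n^2$ intervals $J$ and at most $n^{|E|}$ sets of each size. The unit sphere of $\mathbb{R}^J$ has a $\frac12$-net of at most $5^{|J|}$ points. A union bound shows that, with the stated probability,
$$
\sum_{j\in E}(u^\top w_j)^2\le C(|J|+|E|\log n)|u|^2,\qquad\sum_{j=1}^n(u^\top w_j)^2\le Cn|u|^2 \tag{8}
$$
for all $J$, $E$ and $u$ supported on $J$. Replace $w_j$ by $\sqrt n\,\mathrm{diag}(H)^{-1/2}w_j$, which changes only the constant in (8). Let $W$ be the matrix with rows $w_j^\top$.

Let $u=z-z'$ be supported on $J$. The logistic variance function is bounded by one and is 1-Lipschitz. So the rows $J$ of $\nabla^2U(z)-\nabla^2U(z')$ equal $n^{-1}W_J^\top DW$, where $W_J$ consists of the columns $J$ and $D$ is diagonal with $D_{jj}^2\le\min\{1,(u^\top w_j)^2/n\}$.

Let $E$ index the $|J|$ largest values of $|u^\top w_j|$. By (8), $(u^\top w_j)^2\le C|u|^2\log n$ for $j\notin E$. For a unit vector $p$ supported on $J$, therefore,
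$$
|DWp|^2\le\sum_{j\in E}(p^\top w_j)^2+\frac{C|u|^2\log n}{n}\sum_{j=1}^n(p^\top w_j)^2\le C(|J|+|u|^2)\log n.
$$
As $\|W\|\le C\sqrt n$, Lemma 1 applies with $\beta=C\sqrt{(\log n)/n}$. Finally $\|Q\|$ and $\|\Sigma\|$ are at most $\Lambda^2$, and the truncation bound in the proof of Lemma 1 controls $Q_L$. □

Suppose in addition that (6) holds with $\kappa$ at most a fixed power of $\log n$. Corollary 1 then gives a constant $C$ such that, for large $n$,
$$
|T-T_0|\le1\quad\text{whenever}\quad\max\{\sqrt k,(\log n)^C\}\le a\le\frac{\sqrt n}{(\log n)^{C}}.
$$
This permits $k$ as large as $n/(\log n)^{2C}$.

All the hypotheses can be met. Take a flat prior, true coefficient zero, and centered Gaussian covariates whose covariance $Q^\circ$ is the matrix of Section 3.1. Let $k\to\infty$ and $k(\log n)^8/n\to0$. At zero the score is $O_p(\sqrt{nk})$ and the Hessian is $n\{Q^\circ/4+O_p(\sqrt{k/n})\}$. The Hessian estimate above holds about any center. With convexity it gives $|\hat\theta|=O_p(\sqrt{k/n})$ and $\|Q-Q^\circ\|=O_p(\sqrt{k(\log n)/n})$.

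Using $Q^\circ$ for the forecast adds at most $\|Q-Q^\circ\|\log_2(2k)$ to $\delta$. With $R=C\sqrt{k\log k}$ we then have $\delta\log k\to0$ in probability. So from $x=\mathbf 1$, (7) holds with probability tending to one.

### 3.3 Trinomial Data Example

Here we show that the forecast can fail for a regular model when the sample is too small or the start is special. The parameter space is bounded, so we argue directly and do not use Theorem 1.

Take $k/2$ independent trinomial samples, each with counts $(m,m,2m)$, $m\ge1$, and a uniform prior. Thus $n=2mk$. In each sample the sampler updates $p_1$ and then $p_2$, drawing each as one minus the other, multiplied by a $\mathrm{Beta}(m+1,2m+1)$ variable. The mode is $(\frac14,\frac14)$, and $Q$ has $2\times2$ blocks with off-diagonal entry $1/3$. By (4),
$$
d_0(t,x)\le C\bigl(9^{-t}|x|+81^{-t}\sqrt k\bigr).
$$

The Beta variable has mean $q=(m+1)/(3m+2)\in(\frac13,\frac25]$ and variance at most $1/(12m)$. The posterior mean of $p_2$ is $\mu=(m+1)/(4m+3)$. From $p_2=p$, after $t$ sweeps $p_2$ has mean $\mu+q^{2t}(p-\mu)$. Its variance is at most $C/m$, as is the stationary variance. Start all samples alike, and apply Chebyshev's inequality to the sum of their second coordinates. This gives $d(t,x)\ge2-C/\{kmq^{4t}(p-\mu)^2\}$, and hence
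$$
T\ge\frac{\log\{km(p-\mu)^2\}}{4\log(1/q)}-C.
$$
Two conclusions follow.

1. From $(\frac14,\frac14-\frac1{8\sqrt m})$ we have $|x|\le\sqrt k$ and $T_0\le(\log k)/(4\log3)+C$. Since $q-\frac13\ge c/m$, we obtain $T-T_0\ge c(\log k)/m-C$. This diverges if $n=o(k\log k)$.
2. From the mode, where $t_*=0$ and (6) fails for bounded $\kappa$, we have $T_0\le(\log k)/(8\log3)+C$ and $|p-\mu|\ge c/m$. For $m\le k$ we obtain $T-T_0\ge\log(\sqrt k/m)/(4\log3)-C$. This diverges if $n=o(k^{3/2})$.

## 4 Theoretical Justification

We work under the following conditions, for a given integer $t\ge1$.

(A1) $U$ is continuously differentiable on $\mathbb{R}^k$, and $\pi$ and all its full conditionals $\pi^{(i)}(\cdot\,|z_{-i})$ are proper.

(A2) The sweep gradient satisfies (5) on a radius $R\in(0,\infty]$.

(A3) The bounds (2) hold, and for some $r\in(0,1]$ we have $\|B^s\|\le\kappa r^s$ for $0\le s\le t$.

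Condition (A3) only names constants. By (3) it holds for all $t$, with some $r<1$, once $\kappa$ is enlarged.

**Theorem 1** *There is an absolute constant $C$ such that the following holds with $K=(2\kappa)^C$. Suppose that (A1)–(A3) hold, that $\delta\le1/K$, and that $|x|\le b\le R/K$. Then*
$$
|d(t,x)-d_0(t,x)|\le K\delta\,t\,(r+K\delta)^{t-1}\bigl(|x|+\sqrt k\bigr)+Kkt\bigl\{e^{-b^2/(Kk)}+\tau\bigr\}, \tag{9}
$$
*where*
$$
\tau=\pi(|X|>b)+\max_i\sup_{|z|\le Kb}\pi^{(i)}(|X_i|>R\,|\,z_{-i}).
$$
*If $\pi$ is log-concave, $\tau$ may be replaced by zero. If $R=\infty$, the whole second term of (9) may be omitted.*

**Corollary 1** *In the setting of Section 2.3, let $\pi$ be log-concave and suppose that (A1), (A2), (2) and (6) hold. There is a number $K_\epsilon=(2\kappa)^{C(\epsilon)}$ such that, if*
$$
a\ge K_\epsilon,\qquad R\ge K_\epsilon\bigl(a+\sqrt{k\log a}\bigr),\qquad\delta\log a\le1/K_\epsilon,
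$$
*then $T$ and $T_0$ both lie in $\{t_*-1,t_*\}$ or both lie in $\{t_*,t_*+1\}$.*

The factor $\delta tr^t|x|$ in (9) has the right order. Let $k=2$ and $Q_{12}=-\frac12$, so that we may take $r=\frac14$. Let $\pi$ be the Gaussian law with this entry changed to $-\frac12-\delta$, and let $x=(0,4^t)$. By (4), $d(t,x)-d_0(t,x)$ is of order $\delta t$ when $16^{-t}\ll\delta t\le1$.

We use three standard facts. Write $\mathrm{KL}$ for relative entropy and $W_2$ for the quadratic Wasserstein distance. The first is Pinsker's inequality, $\|\nu'-\nu\|^2\le2\,\mathrm{KL}(\nu'|\nu)$. Second, if $\nu$ has convex support and a $\lambda$-strongly convex negative log-density, then (Bobkov and Ledoux, 2000)
$$
\frac\lambda2W_2^2(\nu',\nu)\le\mathrm{KL}(\nu'|\nu)\le\frac1{2\lambda}\int\Bigl|\nabla\log\frac{d\nu'}{d\nu}\Bigr|^2d\nu'. \tag{10}
$$
Third, a Lipschitz function $f$ of a normal vector with identity covariance satisfies (Ledoux, 2001)
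$$
\log\mathbb{E}\,e^{f-\mathbb{E}f}\le\tfrac12\mathrm{Lip}(f)^2. \tag{11}
$$

We begin with a single update. The derivative bounds below are the one-dimensional case of the contraction theorem of Caffarelli (2000).

**Lemma 2** *Let $f,\tilde f:\mathbb{R}\to\mathbb{R}$ be $\alpha$-Lipschitz, with $\alpha\le1/6$. Let $p_f$ be the density with logarithmic derivative $-v-f(v)$, and let $M_f$ be the increasing map carrying $N(0,1)$ to $p_f$. Then the derivatives of $M_f$ and of its inverse are within $\alpha$ of one, and*
$$
\sup|M_f-M_{\tilde f}|\le(1-\alpha)^{-1}\sup|f-\tilde f|.
$$

**Proof:** Fix $\xi$, let $v=M_f(\xi)$, and let $q$ be the $N(v-\sigma\xi,\sigma^2)$ density. Then $p_f$ and $q$ give the same mass to each side of $v$, and $p_f(v)/q(v)=\sigma/M_f'(\xi)$.

For $\sigma=(1-\alpha)^{-1/2}$ the function $\log(p_f/q)$ is concave. If it were negative at $v$ it would be negative on one whole side of $v$, which is impossible. For $\sigma=(1+\alpha)^{-1/2}$ it is convex, and likewise cannot be positive at $v$. Thus $(1+\alpha)^{-1/2}\le M_f'\le(1-\alpha)^{-1/2}$, which gives the first claim.

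Let $c=(1-\alpha)^{-1}\sup|f-\tilde f|$ be finite. The ratio $p_f(v-c)/p_{\tilde f}(v)$ has logarithmic derivative $c-f(v-c)+\tilde f(v)\ge0$. The two laws are therefore stochastically ordered, and $M_f+c\ge M_{\tilde f}$. Now exchange $f$ and $\tilde f$. □

Call $g:\mathbb{R}^{3k}\to\mathbb{R}^k$ *causal* if $g_i(x,\eta,v)$ depends only on $x$, $\eta_{<i}$ and $v_i$. Lipschitz constants of such maps refer to the sum of the three norms, as in (5). A causal map defines a kernel $P_g$ as follows. From $x$, draw $\eta_1,\ldots,\eta_k$ in turn, where the density of $\eta_i$ has logarithmic derivative $-v_i-g_i(x,\eta,v)$ at $v_i$. Then move to $Bx+A\eta$. The choice $g=0$ gives $P_0$.

The next proposition is the core of the argument. Step 2 of its proof is an approximate sufficiency argument in the sense of Le Cam (1964). Step 3 combines a shift of the driving noise, as in Altschuler and Chewi (2023), with a final comparison of densities, as in one-shot coupling (Roberts and Rosenthal, 2002).

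**Proposition 2** *Suppose that (A3) holds and that $g$ is causal and $\alpha$-Lipschitz, with $\alpha\le1/K$. For every $x$ and every probability measure $\mu$ with finite mean,*
$$
\Bigl|\,\|P_g^t(x,\cdot)-\mu P_g^t\|-\|P_0^t(x,\cdot)-\mu P_0^t\|\,\Bigr|\le K\alpha\,t\,(r+K\alpha)^{t-1}\int|x-x'|\,\mu(dx').
$$

**Proof:** *Step 1: representation by Gaussian noise.* Generate the innovation as $\eta_i=M_i(\xi_i)$, where $\xi$ is standard normal and $M_i$ is the map of Lemma 2 for $f=g_i(x,\eta,\cdot)$. Write $\eta=\xi+Z(x,\xi)$.

Let $\Delta$ denote the difference of a quantity between two inputs $(x,\xi)$ and $(x',\xi')$. By Lemma 2,
$$
|\Delta Z_i|\le\alpha|\Delta\xi_i|+\tfrac65\sup_{v_i}|g_i(x,\eta,v)-g_i(x',\eta',v)|.
$$
The $v_i$ can be chosen separately, so the vector of suprema has norm at most $\alpha(|\Delta x|+|\Delta\eta|)$. Since $|\Delta\eta|\le|\Delta\xi|+|\Delta Z|$ and $\alpha\le1/6$,
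$$
|\Delta Z|\le3\alpha(|\Delta x|+|\Delta\xi|). \tag{12}
$$

From now on $\xi=(\xi_1,\ldots,\xi_t)\in\mathbb{R}^{kt}$ holds the noise for $t$ sweeps. Put $X_0=x$, $Z_s=Z(X_{s-1},\xi_s)$ and $X_s=BX_{s-1}+A(\xi_s+Z_s)$. Then
$$
F(\xi):=X_t=B^tx+L\xi+LZ,\qquad\text{where}\quad L\xi=\sum_{s=1}^tB^{t-s}A\xi_s,\quad LL^\top=\Sigma_t.
$$
Vary $\xi$ with $x$ fixed, and take Euclidean norms of whole sequences. Young's convolution inequality and (3) give $|\Delta X|\le K(|\Delta\xi|+|\Delta Z|)$, while (12) gives $|\Delta Z|\le3\alpha(|\Delta X|+|\Delta\xi|)$. As $\alpha\le1/K$, the map $\xi\mapsto LZ$ is $K\alpha$-Lipschitz.

For a second start $x'$, put
$$
D=|x-x'|,\qquad p=\Sigma_t^{-1}B^t(x'-x),\qquad u=L^\top p.
$$
Then $Lu=B^t(x'-x)$ and $|p|+|u|\le Kr^tD$. Let $\Gamma_u=N(u,I_{kt})$, and let $\bar\Gamma$ be the mixture of these laws over $x'\sim\mu$. Under $\Gamma_u$ the vector $B^tx+L\xi$ has law $P_0^t(x',\cdot)$. Also $d\Gamma_u/d\Gamma_0=\exp(p^\top L\xi-|u|^2/2)$ is a function of $L\xi$. Hence
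$$
\|P_0^t(x,\cdot)-\mu P_0^t\|=\|\Gamma_0-\bar\Gamma\|. \tag{13}
$$

*Step 2: the nonlinear endpoint is almost sufficient.* Write $F\Gamma$ for the law of $F(\xi)$ under $\Gamma$. Let $\mathcal R$ be the kernel giving the conditional law of $\xi$ given $F(\xi)$ under $\Gamma_0$. Put $f=p^\top LZ$, and define a probability measure $\nu$ by $d\nu/d\Gamma_u\propto e^f$. By (11),
$$
\mathrm{KL}(\Gamma_u|\nu)=\log\mathbb{E}_{\Gamma_u}\exp(f-\mathbb{E}_{\Gamma_u}f)\le K\alpha^2|p|^2.
$$
The density $d\nu/d\Gamma_0$ is proportional to $\exp(p^\top F)$, so $(F\nu)\mathcal R=\nu$. Therefore
$$
\|\Gamma_u-(F\Gamma_u)\mathcal R\|\le2\|\Gamma_u-\nu\|\le K\alpha r^tD.
$$
Integrate over $x'$. Since kernels contract total variation and $(F\Gamma_0)\mathcal R=\Gamma_0$,
$$
0\le\|\Gamma_0-\bar\Gamma\|-\|F\Gamma_0-F\bar\Gamma\|\le K\alpha r^t\int|x-x'|\,\mu(dx'). \tag{14}
$$

*Step 3: shifting the noise imitates shifting the start.* We show that
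$$
\|F\Gamma_u-P_g^t(x',\cdot)\|\le K\alpha\,t\,(r+K\alpha)^{t-1}D. \tag{15}
$$
Let $\xi\sim\Gamma_0$. Run $X_s$ from $x$ with noise $\xi+u$, and $X_s'$ from $x'$ with noise $\xi$. Then $X_s-X_s'=m_s+e_s$, where
$$
m_s=B^s(x-x')+\sum_{j\le s}B^{s-j}Au_j,\qquad e_s=\sum_{j\le s}B^{s-j}A(Z_j-Z_j').
$$
The choice of $u$ gives $m_t=0$.

For $s<t$ put $c_s=|X_s-X_s'|+|u_{s+1}|$. We have $|m_s|+|u_{s+1}|\le Kr^sD$, and $|Z_j-Z_j'|\le3\alpha c_{j-1}$ by (12). Thus
$$
c_s\le Kr^sD+K\alpha\sum_{j=1}^sr^{s-j}c_{j-1}.
$$
Induction, using $(r+\beta)^s=r^s+\beta\sum_{j=1}^sr^{s-j}(r+\beta)^{j-1}$, gives the first of the bounds
$$
c_s\le K(r+K\alpha)^sD,\qquad|Be_{t-1}|\le K\alpha\,t\,(r+K\alpha)^{t-1}D. \tag{16}
$$
The second follows from $|Be_{t-1}|\le K\alpha\sum_{j<t}r^{t-j}c_{j-1}$.

Condition on $\xi_1,\ldots,\xi_{t-1}$. Let $\eta$ and $\eta'$ be the last innovations of the two chains, and put
$$
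\zeta=Q_LB(X_{t-1}-X'_{t-1})=-u_t+Q_LBe_{t-1}.
$$
The second equality uses $Bm_{t-1}+Au_t=0$. We have $X_t=BX_{t-1}+A\eta$ and $X_t'=BX_{t-1}+A(\eta'-\zeta)$, so it suffices to compare the laws of $\eta$ and $\eta'-\zeta$.

Given the earlier coordinates, shifting the noise multiplies the density of $\eta_i$ by $\exp\{u_{t,i}M_i^{-1}(\eta_i)-u_{t,i}^2/2\}$. The log-ratio of the $i$th conditional densities of the two laws therefore has derivative, at $\eta_i$, equal to
$$
w_i=\zeta_i+u_{t,i}(M_i^{-1})'(\eta_i)+g_i(X'_{t-1},\eta+\zeta,\eta+\zeta)-g_i(X_{t-1},\eta,\eta).
$$
By Lemma 2 and the Lipschitz property of $g$,
$$
|w|\le|\zeta+u_t|+\alpha|u_t|+\alpha\bigl(|X_{t-1}-X'_{t-1}|+2|\zeta|\bigr)\le\kappa|Be_{t-1}|+K\alpha c_{t-1}.
$$
The successive conditional laws of $\eta'-\zeta$ are $(1-\alpha)$-strongly log-concave. The chain rule for relative entropy and (10) bound the relative entropy of the two laws by $\mathbb{E}|w|^2/\{2(1-\alpha)\}$. Apply (16) and Pinsker's inequality, and average over the conditioning, to obtain (15).

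Finally $F\Gamma_0=P_g^t(x,\cdot)$. Integrating (15) over $x'$ and combining with (13) and (14) proves the proposition. □

**Proof of Theorem 1:** We may assume that $b\ge K\sqrt k$ for any prescribed $K$. Otherwise the second term of (9) exceeds 2 once the final constant is large enough.

By (1), the Gibbs kernel is $P=P_g$ for the causal map
$$
g(x,\eta,v)=G(x,\,y-\eta+v,\,y),\qquad y=Bx+A\eta.
$$
Causality holds because $A$ is lower triangular with unit diagonal. We first replace $g$ by a globally Lipschitz map.

*Step 1: clipping.* By (3) we can fix a constant $K_1$, of the same form as $K$, with $\|B^s\|+\|A\|\sum_j\|B^j\|\le K_1$ for all $s$. Let
$$
\mathcal D=\{(x,\eta,v):|x|\le K_1b,\ |\eta|\le b,\ |v|\le b\}.
$$
Since $b\le R/K$, (A2) shows that $g$ is $\alpha$-Lipschitz on $\mathcal D$ with $\alpha=K\delta$, and that $|g|\le K\delta b$ there. As $\delta$ is small, we may assume $\alpha\le1/18$ and $|g|\le b/4$ on $\mathcal D$.

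Put $\ell=b/(2\sqrt k)\ge1$. Given $(x,\eta,v)$, let $\hat x$ be the projection of $x$ on the ball of radius $K_1b$. Successively for $i=1,\ldots,k$, define
$$
\lambda_i=\ell+2|g_i(\hat x,\hat\eta,0)|,
$$
and let $\hat\eta_i$ and $\hat v_i$ be the projections of $\eta_i$ and $v_i$ on $[-\lambda_i,\lambda_i]$. This is well defined, since $g_i$ uses only $\hat\eta_{<i}$.

If $|\lambda_{<i}|\le b$, then $\hat\eta_{<i}$ padded with zeros has norm at most $b$. Causality then gives $|\lambda_{\le i}|\le\ell\sqrt k+b/2=b$. By induction, $(\hat x,\hat\eta,\hat v)\in\mathcal D$.

Define the causal map $\hat g(x,\eta,v)=g(\hat x,\hat\eta,\hat v)$. For two inputs,
$$
|\Delta\hat\eta|\le|\Delta\eta|+|\Delta\lambda|,\qquad|\Delta\hat v|\le|\Delta v|+|\Delta\lambda|,\qquad|\Delta\lambda|\le2\alpha(|\Delta x|+|\Delta\hat\eta|).
$$
Hence $|\Delta\lambda|\le|\Delta x|+|\Delta\eta|$, and $\hat g$ is globally $3\alpha$-Lipschitz. Write $\hat P=P_{\hat g}$.

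*Step 2: clipping is rarely noticed.* Suppose that a sweep starts at a point $x$ with $|x|\le K_1b$, and that $|\eta_j|\le\lambda_j$ for $j<i$. Under both $P$ and $\hat P$, the density of $\eta_i$ has logarithmic derivative $-v_i-g_i(x,\eta,v)$ on $[-\lambda_i,\lambda_i]$. This function has slope between $-7/6$ and $-5/6$. It vanishes at a point $v_*$ with $|v_*|\le\frac65|g_i(x,\eta,0)|\le\lambda_i-\ell$.

Consider any log-concave density with this logarithmic derivative on the interval. Integration over $[v_*-1,v_*+1]$ shows that it is at most 1 at $v_*$. It is thus at most $e^{-5\ell^2/12}$ at $v_*\pm\ell$, and beyond these points it decays at exponential rate at least $5\ell/6$. Its mass outside $[-\lambda_i,\lambda_i]$ is therefore at most $3e^{-\ell^2/3}$.

This applies to $\hat P$, and to $P$ if $\pi$ is log-concave. In general it applies to the full conditional of $\pi$ restricted to $|x_i|\le R$, which is log-concave by (A2). The conditioning coordinates have norm at most $Kb$, so the restriction removes mass at most $\tau$.

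The two densities are proportional on $[-\lambda_i,\lambda_i]$. The updates can thus be coupled to agree and to lie in this interval, except with probability $3e^{-\ell^2/3}+\tau$. While the coupling succeeds, each innovation has norm at most $b$, and a chain started within radius $b$ stays within radius $K_1b$. Hence for $|x'|\le b$,
$$
\|P^t(x',\cdot)-\hat P^t(x',\cdot)\|\le2kt\bigl(3e^{-\ell^2/3}+\tau\bigr), \tag{17}
$$
with $\tau$ omitted if $\pi$ is log-concave.

*Step 3: the stationary laws.* Let $\pi_b$ and $\gamma_b$ be $\pi$ and $\gamma$ conditioned on $|X|\le b$. On this ball $|\nabla V(z)|=|G(z,z,z)|\le\delta(\sqrt k+3|z|)$. Put $\sigma^2=\mathbb{E}_{\pi_b}|X|^2$. By (10), and since $\mathbb{E}_{\gamma_b}|X|^2\le\kappa k$,
$$
W_2(\pi_b,\gamma_b)\le\kappa\delta(\sqrt k+3\sigma),\qquad\sigma\le\sqrt{\kappa k}+W_2(\pi_b,\gamma_b).
$$
So $\sigma\le K\sqrt k$ and $W_2(\pi_b,\gamma_b)\le K\delta\sqrt k$. Since $\|P_0^t(z,\cdot)-P_0^t(z',\cdot)\|\le Kr^t|z-z'|$, it follows that
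$$
\|\pi_bP_0^t-\gamma_bP_0^t\|\le K\delta r^t\sqrt k. \tag{18}
$$

For the tails, suppose that $U$ is convex and normalize it by $U(0)=0$. The gradient bound gives $U\ge b^2/(4\kappa)$ on the sphere of radius $b$, and $U\le Kk$ on the ball of radius $\sqrt k$. By convexity $U(z)\ge b|z|/(4\kappa)$ for $|z|\ge b$. Polar integration yields
$$
\pi(|X|>b)\le e^{-b^2/(8\kappa)}\,\frac{k!\,(8\kappa/b)^k}{e^{-Kk}k^{k/2}}\le e^{-b^2/(16\kappa)}, \tag{19}
$$
because $b/\sqrt k$ is large. The same bound holds for $\gamma$.

*Step 4: conclusion.* By stationarity, $d(t,x)=\|P^t(x,\cdot)-\pi P^t\|$ and $d_0(t,x)=\|P_0^t(x,\cdot)-\gamma P_0^t\|$. Pass from the first to the second through
$$
\|\hat P^t(x,\cdot)-\pi_b\hat P^t\|,\qquad\|P_0^t(x,\cdot)-\pi_bP_0^t\|,\qquad\|P_0^t(x,\cdot)-\gamma_bP_0^t\|.
$$
The first change costs at most twice the bound (17), plus $2\pi(|X|>b)$. The second is bounded by Proposition 2, since $\int|x-x'|\,\pi_b(dx')\le|x|+K\sqrt k$. The third is bounded by (18), and the last by $2\gamma(|X|>b)$. Their sum gives (9).

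In the log-concave case, (17) and (19) remove $\tau$. If $R=\infty$, then $\nabla V$ is $3\delta$-Lipschitz, so $U$ is convex and we may let $b\to\infty$. □

**Proof of Corollary 1:** In this proof the exponent in $K$ may depend on $\epsilon$, and $K_\epsilon$ is chosen last. By (3), $t_*\le K\log a$. By (6), $a\le\kappa^{t_*+1}$, so $t_*\ge3$.

Let $t_*-2\le t\le t_*+1$. Then (A3) holds with $\kappa^2$ in place of $\kappa$, and $ar^{t-1}\le\kappa^4$. Apply Theorem 1 with $b=(K_\epsilon/K)(a+\sqrt{k\log a})$. The first term of (9) is at most $K\delta t(1+K\delta)^t\le K\delta\log a$. The second is at most $K/a$, since $k\le a^2$. The error in (4) is at most $K\sqrt k/a^2\le K/a$. Hence $\sup_{\mathcal S}d(t,\cdot)$ and $\sup_{\mathcal S}d_0(t,\cdot)$ are both within
$$
\omega=K(\delta\log a+1/a)
$$
of $\psi(h(t))$ at these four times.

By (3), $h(t+1)\le(1-\kappa^{-3})^{1/2}h(t)$. Also $\psi$ is increasing, with positive derivative at $\psi^{-1}(\epsilon)$. For $K_\epsilon$ large enough, at most one time therefore has $|\psi(h(t))-\epsilon|\le\omega$, and it can only be $t_*-1$ or $t_*$. At the others among the four times, both suprema lie on the same side of $\epsilon$ as $\psi(h(t))$. Both are non-increasing in $t$, and the result follows. □

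In fixed dimension Theorem 1 recovers the conclusion of Roberts and Sahu (2001) for smooth posteriors, and does so at every starting point. Suppose that the standardized log-densities converge to the Gaussian one, with two derivatives, uniformly on compact sets. Suppose also that the targets are tight, and that their full conditionals are tight uniformly over compact sets of conditioning values. Letting $n$, $R$ and $b$ tend to infinity in that order gives $d(t,x)\to d_0(t,x)$ for all $t$ and $x$. Their inequalities for the convergence times follow.

## 5 Discussion

Under the conditions of Corollary 1, a normal approximation determines the burn-in of the Gibbs sampler to within one sweep, even when it describes the posterior poorly. The reason is that the effect of non-normality on the convergence curve is contracted at almost the same rate as the initial displacement.

The results have limits. They concern single-site deterministic scans, differentiable log-densities and a Gaussian reference, whereas the qualitative theorems of Roberts and Sahu (2001) and Ascolani and Zanella (2024) allow other limits. The powers of $\kappa$ and of the logarithms have not been optimized, so the bounds give orders of magnitude and not numerical guarantees. Section 3.3 shows that the start matters: from the mode, the forecast can be too optimistic when $n=o(k^{3/2})$.

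We have not treated block updates or the regime in which $k$ is proportional to $n$. We also do not know whether (5) can be replaced by a bound on $\|\nabla^2V\|$ alone at a cost only logarithmic in $k$.
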